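# Nonsmooth quasiconcave programming with vanishing subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka's Kuhn-Tucker theorem for locally Lipschitz quasiconcave programs requires that zero is not a Clarke subgradient of any active constraint. Unless the objective is pseudoconcave, the same is required of it. We prove a necessary and sufficient optimality condition that allows zero subgradients in all the functions at once. The data are continuous quasiconcave functions on a Banach space with bounded Michel-Penot derivatives at the point tested. The objective needs one positive upper Dini derivative, and the constraints must satisfy two qualifications that are weaker than Tanaka's. The multiplier rule obtained is stronger than Tanaka's, since it uses the Michel-Penot subdifferential of the Lagrangian. For one locally Lipschitz constraint in $\mathbb R^n$, under a nonsatiation condition, we also find the weakest qualification for Tanaka's rule with a prescribed bound on the multiplier.

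**Keywords:** quasiconcave programming, Arrow-Enthoven theorem, Michel-Penot subdifferential, constraint qualification, Rawlsian welfare

**Mathematics Subject Classifications:** 90C46; 90C26; 49J52

## 1 Introduction

Arrow and Enthoven [1] showed that the Kuhn-Tucker conditions characterize the solutions of a differentiable quasiconcave program, given a strictly feasible point and suitable nonvanishing conditions on the gradients. Tanaka [17, Theorem 1] carried this over to locally Lipschitz data. That theorem uses the Clarke subdifferential $\partial(f+\sum\lambda_ig_i)(\bar x)$ of the Lagrangian. It assumes that there is no abnormal multiplier (ACQ) and that $0\notin\partial g_i(\bar x)$ for each active constraint. For sufficiency it also needs $0\notin\partial f(\bar x)$ or the pseudoconcavity of $f$.

Much of the later theory relies on level sets or on special subdifferentials (see, e.g., Linh and Penot [11], Suzuki [14, 15], Lara and Ramos [10]). Another line of work uses subgradients at nearby points (Cabot and Thibault [2], Caro, Correa and Hantoute [3]). Multiplier rules with the Michel-Penot subdifferential [12] were given by Ioffe [9] and, under Abadie-type qualifications among others, by Ye [18].

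The rules obtained under such weak qualifications select a subgradient of each function separately. This is less than the Lagrangian rule of [17], even for quasiconcave data (Example 2). The usual routes to the Lagrangian rule are the absence of abnormal multipliers and exact penalization (Clarke [4, Chapter 6]). The first is closed as soon as an active constraint has a zero subgradient, and the second may be closed too (Example 1).

In this paper we derive the Lagrangian rule without either of them. Theorem 1 gives a necessary and sufficient condition under two qualifications, (Q1) for sufficiency and (Q2) for necessity. By Theorem 2, (Q2) follows from a local error bound. It also follows from Slater's condition if each active constraint has one positive upper Dini derivative. The functions may then rise at a linear rate only along sparse sequences of scales, different for each function. The proof averages Jacobians from these different scales and applies a fixed point theorem. Theorems 3 and 4 determine how far the qualifications can be weakened.

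We use the following notation. Let $E$ be a real Banach space and fix $\bar x\in E$. For $h:E\to\mathbb R$, the upper and lower limits of $[h(\bar x+tv)-h(\bar x)]/t$ as $t\downarrow0$ are denoted by $\overline Dh(v)$ and $\underline Dh(v)$. The Michel-Penot derivative and subdifferential at $\bar x$ are

$$h^\diamond(v)=\sup_{z\in E}\limsup_{t\downarrow0}\frac{h(\bar x+tz+tv)-h(\bar x+tz)}{t},$$

$$\partial^\diamond h=\{a\in E^*\mid\langle a,v\rangle\le h^\diamond(v)\ \ \forall v\}.$$

If $h$ is locally Lipschitz, then $\partial^\diamond h\subset\partial h(\bar x)$. If $h$ is Gâteaux differentiable at $\bar x$, then $\partial^\diamond h=\{\nabla h(\bar x)\}$. For a convex set $Y\ni\bar x$ and a cone $C$, we put

$$T_Y=\mathbb R_+(Y-\bar x),\qquad C^*=\{a\in E^*\mid\langle a,v\rangle\ge0\ \ \forall v\in C\},\qquad N_Y=-T_Y^*.$$

## 2 Optimality conditions for quasiconcave programs

**Definition 1.** A function $h:E\to\mathbb R$ is *quasiconcave* if its upper level sets are convex. It *ascends* at $\bar x$ if $\overline Dh(v)>0$ for some $v$.

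We study the problem

$$\text{(P)}\qquad\text{maximize } f(x)\quad\text{subject to } g_i(x)\ge0,\ i=1,\dots,m,\quad x\in Y,$$

where $Y\subset E$ is convex and $f,g_i:E\to\mathbb R$ are continuous and quasiconcave. Problem (P) of [17] is the locally Lipschitz case with $E=\mathbb R^n$ and $Y=\mathbb R^n_+$.

Let $X$ be the feasible set and let $\bar x\in X$. We number the active constraints $1,\dots,r$, give the others the multiplier zero, and write $h=(h_0,\dots,h_r)=(f,g_1,\dots,g_r)$. We assume throughout that, for some $L>0$,

$$h_i^\diamond(v)\le L\|v\|,\qquad v\in E,\quad i=0,\dots,r.\tag{1}$$

This holds if each $h_i$ is either locally Lipschitz or Gâteaux differentiable at $\bar x$. In the proofs we translate so that $\bar x=0$ and $f(0)=0$.

Define the open convex cones

$$C_i=\{v\mid h_i(\bar x+tv)>h_i(\bar x)\text{ for some }t>0\}.$$

They may be empty, and they do not contain $0$.

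Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *blow-up* is a map $H:E\to\mathbb R^{r+1}$ of the form

$$H(v)=\lim_{\mathcal U}\,[h(\bar x+t_kv)-h(\bar x)]/t_k,\qquad t_k\downarrow0.$$

By (1), its components are $L$-Lipschitz. They are quasiconcave and vanish at $0$. Choosing sequences that realize the upper and lower limits, we obtain, for $\mu\in\mathbb R^{r+1}$,

$$\begin{gathered}\overline Dh_i(v)=\max_HH_i(v),\qquad\underline Dh_i(v)=\min_HH_i(v),\\ \Big(\sum\mu_ih_i\Big)^\diamond(v)=\sup_{H,z}\,\langle\mu,H(z+v)-H(z)\rangle.\end{gathered}\tag{2}$$

**Lemma 1** *For $i=0,\dots,r$ and every blow-up $H$, the following hold.*

*(i) $H_i\le0$ outside $C_i$, and $H_i(z+v)\ge H_i(z)$ for all $z\in E$ and $v\in\operatorname{cl}C_i$.*

*(ii) $\partial^\diamond h_i\subset C_i^*$. If $h_i$ is locally Lipschitz, then $\partial h_i(\bar x)\subset C_i^*$.*

*(iii) If $h_i$ ascends at $\bar x$, then $\overline Dh_i>0$ on $C_i$. Otherwise $0\in\partial^\diamond h_i$.*

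**Proof.** The first assertion follows from the definition of $C_i$. Let $h_i(sv)>0$ with $s>0$. By continuity, $h_i(z+sv)>h_i(z)$ for all $z$ near $0$. Quasiconcavity then gives $h_i(z+tv)\ge h_i(z)$ for such $z$ and $0\le t\le s$. Together with the continuity of $H_i$, this proves (i). It also shows that the Michel-Penot and Clarke derivatives in the direction $-v$ are nonpositive, which is (ii).

Suppose that $H_i(e)>0$ and $v\in C_i$. For large $s$ we have $sv-e\in C_i$, so $H_i(sv)\ge H_i(e)>0$, and hence $\overline Dh_i(v)>0$. If $h_i$ does not ascend, then $H_i\le0$, and $h_i^\diamond(v)\ge H_i(0)-H_i(-v)\ge0$ for all $v$. ■

We identify $A=(a_0,\dots,a_r)\in(E^*)^{r+1}$ with a linear map $E\to\mathbb R^{r+1}$, and set

$$J(h)=\Big\{A\ \Big|\ \sum\mu_ia_i\in\partial^\diamond\Big(\sum\mu_ih_i\Big)\ \ \forall\mu\in\mathbb R^{r+1}\Big\}.$$

This set is convex, and it is weak* compact by (1). It is a Michel-Penot analogue of the plenary Jacobian of Sweetser [16]. The next proof passes through finite-dimensional subspaces, in the manner of Páles and Zeidan [13].

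**Lemma 2** *For every blow-up $H$ and all $z,v,w\in E$, there is an $A\in J(h)$ such that*

$$\begin{aligned}Av&=\int_0^1[H(z+v+\tau w)-H(z+\tau w)]\,d\tau,\\ Aw&=\int_0^1[H(z+sv+w)-H(z+sv)]\,ds.\end{aligned}\tag{3}$$

*In particular, some $A\in J(h)$ satisfies $Av=H(z+v)-H(z)$. Moreover, for every $\mu$,*

$$\partial^\diamond\Big(\sum\mu_ih_i\Big)=\Big\{\sum\mu_ia_i\ \Big|\ A\in J(h)\Big\}.\tag{4}$$

**Proof.** Let $F$ be a finite-dimensional subspace containing $z,v,w$, and mollify $H|_F$. By (2), every derivative $A$ of the mollified map satisfies

$$\langle\mu,Au\rangle\le\Big(\sum\mu_ih_i\Big)^\diamond(u),\qquad u\in F,\ \mu\in\mathbb R^{r+1}.\tag{5}$$

Average these derivatives over the points $z+sv+\tau w$, $0\le s,\tau\le1$, and take a subsequential limit as the mollification radius tends to zero. This gives a linear map on $F$ satisfying (3) and (5). Its rows extend to $E$ with norms at most $L$.

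Thus the maps on $E$ that satisfy (3), (5) and this norm bound form a nonempty weak* compact set. These sets decrease as $F$ grows, so they have a common element, which lies in $J(h)$.

The particular case is $w=0$. By that case and (2), the right side of (4) has the support function $(\sum\mu_ih_i)^\diamond$. Since it is convex and weak* compact, (4) follows. ■

We consider three Kuhn-Tucker conditions. Each asserts the existence of $\lambda\in\mathbb R^r_+$ with the property displayed.

$$\begin{aligned}&\text{(JKT)}&&a_0+\sum_{i=1}^r\lambda_ia_i\in N_Y\quad\text{for some }A\in J(h)\text{ with }a_0\ne0,\\&\text{(MKT)}&&\partial^\diamond\Big(f+\sum_{i=1}^r\lambda_ig_i\Big)\cap N_Y\ne\emptyset,\\&\text{(GKT)}&&\partial\Big(f+\sum_{i=1}^r\lambda_ig_i\Big)(\bar x)\cap N_Y\ne\emptyset.\end{aligned}$$

The last one, for locally Lipschitz data, is the condition of [17]. Clearly (JKT) implies (MKT), and (MKT) implies (GKT).

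To state the qualifications, define the *violation rate* of an active constraint by

$$\psi_i(v)=\max\{0,-\underline Dg_i(v)\}.$$

By (2), $\psi_i$ is Lipschitz and quasiconvex. Being nonnegative and positively homogeneous, it is the gauge of the convex set $\{\psi_i\le1\}$, and so it is sublinear. This property of Dini derivatives goes back to Crouzeix [5].

Let $I_+$ be the set of active $i$ such that $\overline Dg_i(x-\bar x)>0$ for some $x\in X$. For active $i$, put

$$K_i=C_i^*\quad(i\in I_+),\qquad K_i=-\mathbb R_+\partial\psi_i(0)\quad(i\notin I_+).$$

**(Q1)** $X-\bar x\subset\operatorname{cl}C_i$ for every active $g_i$ that ascends at $\bar x$.

**(Q2)** $N_X\subset N_Y-\sum_{i=1}^rK_i$.

Condition (Q1) is a weak form of nonsatiation. It holds if, for each such $g_i$, the feasible points near $\bar x$ lie in $\operatorname{cl}\{g_i>0\}$.

**In Lemmas 3 and 4 we assume that $\bar x$ solves (P), that $f$ ascends at $\bar x$, and that (Q2) holds.** Fix a unit vector $e$ and a blow-up $H^0$ with $c_0=H^0_0(e)>0$. Then $e\in C_0$. Put $\sigma(v)=\operatorname{dist}(v,E\setminus C_0)$. If $\sigma(z)\ge1$, then $z-e\in\operatorname{cl}C_0$. Hence Lemma 1(i) gives

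$$H_0\le L\sigma\ \text{ for every blow-up }H,\qquad H^0_0(z)\ge c_0\ \text{ if }\sigma(z)\ge1.\tag{6}$$

**Lemma 3** *There is an index set $I'$, with $0\in I'\subset\{0\}\cup I_+$, that has the following properties.*

*(i) Put $\delta_i=\operatorname{dist}(\cdot,C_i)$ for $i\in I'$, $\delta_i=\psi_i$ for the other active $i$, and $\delta=\max_{0\le i\le r}\delta_i$. Then $\sigma\le\kappa\delta$ on $T_Y$ for some $\kappa>0$.*

*(ii) Some finite convex combination $G=\sum_k\theta_kH^k(z_k+\cdot)$ of translated blow-ups satisfies $G_i(0)>0$ for all $i\in I'$.*

**Proof.** Let $\psi=\max\{0,\psi_1,\dots,\psi_r\}$.

*Case 1: $\sigma\le\kappa\psi$ on $T_Y$ for some $\kappa>0$.* Take $I'=\{0\}$ and $G=H^0(e+\cdot)$.

*Case 2: there is no such $\kappa$.* Take $I'=\{0\}\cup I_+$. The open convex set $\{f>0\}$ misses $X$, and its closure contains $0$ because $f$ ascends. Separation gives $p_0\in C_0^*\cap N_X$ with $\|p_0\|=1$. The open ball of radius $\sigma(v)$ about $v$ lies in $C_0$, so $\sigma(v)\le\max\{0,\langle p_0,v\rangle\}$.

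By (Q2), $p_0+\sum_{i=1}^rp_i\in N_Y$ for some $p_i\in K_i$. For either type of cone $K_i$, the function $-\langle p_i,\cdot\rangle$ is bounded above by a multiple of $\delta_i$. Since $\langle p_0,v\rangle\le-\sum_{i\ge1}\langle p_i,v\rangle$ on $T_Y$, we obtain (i).

For each $k\in I_+$, choose $z_k\in X$ and a blow-up $H^k$ with $H^k_k(z_k)>0$. The segment $[0,z_k]$ is feasible, so $H^k_i(z_k)\ge0$ for all $i\ge1$. Hence $\hat G=\sum_{k\in I_+}H^k(z_k+\cdot)$ satisfies $\hat G_i(0)>0$ for $i\in I_+$.

Choose $M>0$ with $Mc_0+\hat G_0(0)>0$. By homogeneity and the assumption of Case 2, there is a $z_0$ with $\sigma(z_0)=1$ and with $M\psi(z_0)<\hat G_i(0)$ for all $i\in I_+$. We have $H^0_0(z_0)\ge c_0$ by (6), and $H^0_i(z_0)\ge-\psi(z_0)$ for $i\ge1$ by (2). Therefore

$$G=\frac{\hat G+MH^0(z_0+\cdot)}{|I_+|+M}$$

satisfies (ii). ■

**Lemma 4** *There are $c_1,c_2>0$ such that, for every $w\in T_Y$ with $\delta(w)\le1$, some $A\in J(h)$ satisfies*

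$$\langle a_0,e\rangle\ge c_1,\qquad\langle a_0,w\rangle\le c_2,\qquad\langle a_i,w\rangle\le-c_1\ \text{ whenever }\delta_i(w)>\tfrac12.\tag{7}$$

**Proof.** Let $S=\{i\in\{0,\dots,r\}\mid\delta_i(w)>1/2\}$. For $i\in S$ we have $w\notin C_i$. This is clear if $i\in I'$, and otherwise it holds because $\psi_i=0$ on $C_i$. So, by Lemma 1(i), (6) and Lemma 3(i), every blow-up satisfies

$$H_i(tw)\le0\quad(i\in S),\qquad H_0(tw)\le L\kappa t,\qquad t\ge0.\tag{8}$$

Put $\eta=1/(8(r+1))$. We construct three elements of $J(h)$ by Lemma 2.

*First element.* For each $j\in S\setminus I'$, choose a blow-up with $H_j(w)=\underline Dg_j(w)<-1/2$, and an element of $J(h)$ that maps $w$ to $H(w)$. Let $A^1$ be the mean of these elements. If $S\setminus I'$ is empty, use one arbitrary blow-up instead. By (8),

$$\langle a^1_i,w\rangle\le-4\eta\ \ (i\in S\setminus I'),\qquad\langle a^1_i,w\rangle\le0\ \ (i\in S),\qquad\langle a^1_0,w\rangle\le L\kappa.$$

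*Second element.* Fix $s>2\max_k\|z_k\|$ and put $\gamma=\min_{i\in I'}G_i(0)/s>0$. Since $J(h)$ is convex, it contains an $A^2$ with $sA^2w=G(sw)-G(0)$. For $i\in S\cap I'$, all the points $z_k+sw$ lie outside $C_i$, so $G_i(sw)\le0$. For every $i$,

$$H_i^k(z_k+sw)-H_i^k(z_k)\le H_i^k(sw)+2L\|z_k\|.$$

These facts and (8) yield

$$\langle a^2_i,w\rangle\le-\gamma\ \ (i\in S\cap I'),\qquad\langle a^2_i,w\rangle\le L\ \ (i\in S),\qquad\langle a^2_0,w\rangle\le L\kappa+L.$$

*Third element.* Let $R=(\kappa+2)/\sigma(e)$. Since $C_0$ is a convex cone, $\sigma(y+Re)\ge\kappa+2$ for all $y\in C_0$. Let $0\le t\le1$. From $\delta_0(tw)\le1$ we get $\sigma(tw+Re)\ge1$. From $\sigma(tw)\le\kappa$ we get $tw-Re\notin C_0$. Thus

$$H^0_0(tw+Re)-H^0_0(tw-Re)\ge c_0.$$

Apply (3) to $H^0$, with base point $-Re$ and edges $w$ and $2Re$. Using (8) again, we obtain an $A^3$ with

$$\langle a^3_0,e\rangle\ge\frac{c_0}{2R},\qquad\langle a^3_i,w\rangle\le2LR\ \ (i\in S),\qquad\langle a^3_0,w\rangle\le L\kappa+2LR.$$

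Now set $\alpha=\eta/L$ and $\beta=\min\{\eta,\alpha\gamma/2\}/(2LR)$. The $i$-th component of $(A^1+\alpha A^2+\beta A^3)w$ is at most $-2\eta$ for $i\in S\setminus I'$, and at most $-\alpha\gamma/2$ for $i\in S\cap I'$. By Lemma 1(ii), $\langle a_0^1,e\rangle$ and $\langle a_0^2,e\rangle$ are nonnegative. Hence

$$A=\frac{A^1+\alpha A^2+\beta A^3}{1+\alpha+\beta}$$

satisfies (7), with constants that do not depend on $w$. ■

We come to the main theorem.

**Theorem 1** *Let $f$ and the $g_i$ be continuous and quasiconcave on $E$, let $Y$ be convex, and let $\bar x$ be a feasible point at which (1) holds.*

*(i) Under (Q2), if $\bar x$ solves (P), then (MKT) holds. If moreover $f$ ascends at $\bar x$, then (JKT) holds.*

*(ii) Under (Q1), if (JKT) holds, then $\bar x$ solves (P).*

*Consequently, if (Q1) and (Q2) hold and $f$ ascends at $\bar x$, then $\bar x$ is a global maximizer if and only if (JKT) holds. When $0\notin\partial^\diamond f$, the function $f$ ascends at $\bar x$ and (JKT) is equivalent to (MKT).*

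**Proof.** (i) If $f$ does not ascend, then (MKT) holds with $\lambda=0$ by Lemma 1(iii). Suppose that $f$ ascends, and put $\Lambda=c_2/c_1$.

Fix $\varepsilon>0$, and let $Q$ be the convex hull of a nonempty finite subset of $Y$. On $Q$ define the continuous functions

$$d(v)=\max\{\delta(v),\varepsilon\},\qquad\mu_i(v)=\max\{0,\ 2\delta_i(v)/d(v)-1\}\in[0,1].$$

Write $\ell(A,\mu)=a_0+\Lambda\sum_{i=0}^r\mu_ia_i$. Let $\Phi(v)$ be the set of $A\in J(h)$ that satisfy (7) for $w=v/d(v)$. It is convex, and nonempty by Lemma 4. The graph of $\Phi$ is closed, because $\delta_i(v)>d(v)/2$ is an open condition and the pairing is continuous on $J(h)\times Q$. For $A\in\Phi(v)$,

$$\langle\ell(A,\mu(v)),v\rangle\le c_2\,d(v)\Big(1-\sum_{i=0}^r\mu_i(v)\Big)\le c_2\varepsilon.\tag{9}$$

The last inequality holds since either $d(v)=\varepsilon$ or some $\mu_i(v)$ equals $1$.

The correspondence

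$$(v,A)\mapsto\Big(\operatorname*{argmax}_{u\in Q}\,\langle\ell(A,\mu(v)),u\rangle\Big)\times\Phi(v)$$

maps $Q\times J(h)$ into itself. This set is compact and convex in a locally convex Hausdorff space, and the correspondence has a closed graph and nonempty convex values. It therefore has a fixed point (Glicksberg [7]). By (9), the set

$$\{(A,\mu)\in J(h)\times[0,1]^{r+1}\mid\langle a_0,e\rangle\ge c_1,\ \ \ell(A,\mu)\le c_2\varepsilon\text{ on }Q\}$$

is thus nonempty.

These sets are compact, and they decrease as $Q$ grows and $\varepsilon$ decreases. A common element satisfies $a_0\ne0$ and $\ell(A,\mu)\in N_Y$. Division by $1+\Lambda\mu_0$ gives (JKT).

(ii) Let $x\in X$. We claim that $\langle a_i,x\rangle\ge0$ for $i=1,\dots,r$. If $g_i$ ascends, this follows from (Q1) and Lemma 1(ii). Otherwise every blow-up has $H_i\le0$, and $H_i(tx)=0$ for $t\ge0$. For $0<\tau<1$, quasiconcavity gives

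$$H_i((1-\tau)z+x)\ge\min\{H_i(z),H_i(x/\tau)\}=H_i(z).$$

Letting $\tau\downarrow0$ and using (2), we obtain $g_i^\diamond(-x)\le0$. This proves the claim.

Now (JKT) yields $\langle a_0,x\rangle\le0$. But $a_0\in C_0^*\setminus\{0\}$ is positive on the open cone $C_0$. Hence $x\notin C_0$, and $f(x)\le f(\bar x)$.

The last assertion of the theorem follows from Lemma 1(iii) and (4). ■

**Remark.** If the active constraints are Gâteaux differentiable at $\bar x$, then (Q1) holds automatically and $K_i=\mathbb R_+\nabla g_i(\bar x)$. Condition (Q2) then says exactly that every linear objective maximized at $\bar x$ has multipliers, as in Gould and Tolle [8]. A differentiable objective ascends if and only if its gradient is nonzero. So Theorem 1 contains the nonzero-gradient form of the Arrow-Enthoven theorem for differentiable functions that are quasiconcave on the whole space, whether or not they are locally Lipschitz.

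## 3 Constraint qualifications

We first give two tests for (Q2).

**Theorem 2** *Each of the following conditions implies (Q2).*

*(i) Every active constraint ascends at $\bar x$, and some $x'\in Y$ satisfies $g_i(x')>0$ for $i=1,\dots,r$.*

*(ii) For some $\kappa>0$, $\operatorname{dist}(x,X)\le\kappa\sum_i\max\{0,-g_i(x)\}$ for all $x\in Y$ near $\bar x$.*

**Proof.** (i) Quasiconcavity of the active constraints and continuity of the others give $T_Y\cap C_1\cap\dots\cap C_r\subset T_X$. This intersection contains $x'$, so $I_+=\{1,\dots,r\}$ by Lemma 1(iii). The point $x'\in T_Y$ is interior to each of the convex cones $C_i\cup\{0\}$. By the Moreau-Rockafellar sum rule, the normal cone at $0$ to $T_Y\cap\bigcap_i(C_i\cup\{0\})$ is $N_Y-\sum C_i^*$. This normal cone contains $N_X$.

(ii) Let $p\in N_X$ and $v\in T_Y$. Then $\langle p,tv\rangle\le\|p\|\operatorname{dist}(tv,X)$. Divide by $t$ and let $t\downarrow0$ to get $\langle p,v\rangle\le\kappa\|p\|\sum\psi_i(v)$. The sum rule gives $p\in N_Y+\kappa\|p\|\sum\partial\psi_i(0)$. Finally, $-\partial\psi_i(0)\subset K_i$ also for $i\in I_+$, because $\psi_i=0$ on $C_i$. ■

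The next corollary recovers the theorem of [17] under weaker hypotheses. Pseudoconcavity on $X$ is understood as in the proof given there: for $x,x^0\in X$, if $\langle a,x-x^0\rangle\le0$ for some $a\in\partial f(x^0)$, then $f(x)\le f(x^0)$.

**Corollary 1** *Let the data be locally Lipschitz, and assume (Q1) and condition (i) of Theorem 2. If $\bar x$ solves (P), then (MKT) holds, and hence so does (GKT). Conversely, (GKT) implies that $\bar x$ solves (P) if $0\notin\partial f(\bar x)$ or $f$ is pseudoconcave on $X$.*

*For closed $Y$, both assumptions follow from those of [17], namely that $0\notin\partial g_i(\bar x)$ for all active $i$, and*

$$\text{(ACQ)}\qquad\partial\Big(\sum_{i=1}^r\lambda_ig_i\Big)(\bar x)\cap N_Y=\emptyset\quad\text{for all }\lambda\in\mathbb R^r_+\setminus\{0\}.$$

**Proof.** Necessity follows from Theorems 1 and 2. If (GKT) holds, Clarke's sum rule gives $a_i\in\partial h_i(0)$ with $a_0+\sum\lambda_ia_i\in N_Y$. By (Q1) and Lemma 1(ii), $\langle a_0,x\rangle\le0$ on $X$. This implies optimality if $f$ is pseudoconcave. It also does so if $a_0\ne0$, since $a_0\in C_0^*$.

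If $0\notin\partial g_i(0)$, there is a vector $e_i$ with $g_i(z+te_i)\ge g_i(z)+t$ for all small $z$ and all small $t>0$. Thus $g_i$ ascends, and (Q1) holds.

Suppose that $r\ge1$ and that no point $x'$ as in Theorem 2(i) exists. Then $(0,0)$ maximizes $t$ subject to $t\le g_i(x)$, $i=1,\dots,r$, and $x\in Y$. The Fritz John rule [4, Theorem 6.1.1] then gives a nonzero $\lambda\ge0$ with $\partial(\sum\lambda_ig_i)(0)\cap N_Y\neq\emptyset$, contrary to (ACQ). ■

**Remark.** Theorem 1 of [17] also lists the alternative "$0\notin\partial f(\bar x)$ or $f$ is pseudoconcave" as necessary. That part does not hold, as $f(x)=\min\{(x-1)^3,1\}$ on $[0,3]$ shows at $\bar x=2$.

**Example 1.** Let $m\ge1$. For $i=0,\dots,m$, let $B_i$ be the union of the intervals $[1/k!,2/k!]$ with $k\ge2$ and $k\equiv i\pmod{m+1}$. Put

$$\varphi_i(t)=t^3+\operatorname{meas}\big(B_i\cap(-\infty,t]\big).$$

Let $u_0,\dots,u_m$ be continuous concave functions that vanish at $\bar x\in Y$. Suppose that $u_0$ is positive somewhere and that $u_1,\dots,u_m$ are positive at a common point of $Y$. Then $h_i=\varphi_i\circ u_i$ is locally Lipschitz and quasiconcave. It ascends at $\bar x$, since $\varphi_i(2/k!)\ge1/k!$ for the indices $k$ used in $B_i$. Condition (Q1) holds by the concavity of $u_i$, and (Q2) holds by Theorem 2(i). So (JKT) characterizes optimality.

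On the other hand, all blow-ups are nonnegative, so $0\in\partial^\diamond h_i\subset\partial h_i(\bar x)$ for every $i$. Thus (ACQ) and all the nonvanishing hypotheses of [17] fail.

Exact penalization can fail as well. Theorem 1 applies to the maximization of $x\in\mathbb R$ subject to $\varphi_1(-x)\ge0$, whose penalty function equals $x-\kappa x^3$ for $x>0$.

We next show that (Q1) cannot be weakened. Nor can (Q2), among conditions that depend only on $Y$, the signs of the constraints, their violation rates and $I_+$.

**Theorem 3** *(i) If (Q1) fails, some continuous linear objective satisfies (JKT) at $\bar x$ but is not maximized there.*

*(ii) Suppose that the $g_i$ are locally Lipschitz and (Q2) fails. Then there are locally Lipschitz quasiconcave constraints $\tilde g_i$ with the same signs as the $g_i$ everywhere, the same $\psi_i$ and the same $I_+$, for which some continuous linear objective is maximized at $\bar x$ and violates (GKT).*

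**Proof.** (i) Let $g_i$ ascend, and let $x\in X\setminus\operatorname{cl}C_i$. Take a blow-up $H$ of $(g_1,\dots,g_r)$ and a vector $z$ with $H_i(z)>0$. For large $s$ we have $z+sx\notin C_i$, so $H_i(z+sx)\le0$. Lemma 2 gives $A\in J(g_1,\dots,g_r)$ with $\langle a_i,x\rangle<0$. The objective $f=-a_i$ satisfies (JKT), with $\lambda_i=1$ and the other multipliers zero. However, $f(x)>f(0)$.

(ii) For active $i\notin I_+$, put

$$\tilde g_i=\max\{g_i^3,0\}+\min\{g_i^3,-\psi_i\},$$

and leave the other constraints unchanged. Since $\psi_i=0$ on $\{g_i\ge0\}$, signs are preserved. The upper level set of $\tilde g_i$ at level $t$ is $\{g_i^3\ge t\}$ for $t\ge0$, and $\{g_i^3\ge t\}\cap\{\psi_i\le-t\}$ for $t<0$. Hence $\tilde g_i$ is quasiconcave. Its directional derivative at $0$ is $-\psi_i$, so $\psi_i$ and $I_+$ are unchanged.

Since $\partial(g_i^3)(0)=\{0\}$, Clarke's sum and maximum rules give $\partial\tilde g_i(0)\subset-\partial\psi_i(0)\subset K_i$. For $i\in I_+$, Lemma 1(ii) gives $\partial\tilde g_i(0)\subset K_i$. So any $p\in N_X\setminus(N_Y-\sum K_i)$ is an objective as required. ■

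**Example 2.** Let $E=Y=\mathbb R^2$, $\bar x=0$ and $t_\pm=\max\{\pm t,0\}$. Put

$$f(x,y)=x+y,\qquad g_1(x,y)=\min\{x_-,y_+\}-y_--x_+^2,\qquad g_2(x,y)=g_1(y,x).$$

At positive levels, the upper level sets of $g_1$ are translated quadrants. At the other levels they are sublevel sets of the convex function $y_-+x_+^2$. So the constraints are quasiconcave. Both ascend at $0$, and $X=\{0\}$. The separate multiplier rule holds, because $(-1,0)\in\partial^\diamond g_1$ and $(0,-1)\in\partial^\diamond g_2$.

Nevertheless (GKT) fails. If $\lambda_1\le\lambda_2$, the $x$-derivative of the Lagrangian is at least $1-2\lambda_1|x|$ almost everywhere. If $\lambda_2\le\lambda_1$, the symmetric bound holds for the $y$-derivative.

Here $N_X=-(C_1^*+C_2^*)$. Thus the word "feasible" cannot be removed from the requirement that a constraint in $I_+$ ascend in a feasible direction. Likewise, the point $x'$ cannot be omitted from Theorem 2(i).

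For a single constraint in $\mathbb R^n$, we can characterize (GKT) with bounded multipliers for the given constraint itself. We use directional subdifferentials (cf. Gfrerer [6]).

Let $\partial F$ denote Clarke's generalized Jacobian of a locally Lipschitz map $F$. For $v\ne0$, let $\partial_vF$ be the convex hull of all limits of $A_k\in\partial F(x_k)$, where $x_k\to\bar x$ and $(x_k-\bar x)/\|x_k-\bar x\|\to v/\|v\|$. Put $\partial_0F=\partial F(\bar x)$. The map $v\mapsto\partial_vF$ has nonempty compact convex values contained in $\partial_0F$, and a diagonal argument shows that its graph is closed. By the chain rule [4, Theorem 2.6.6], the subdifferential of $\langle\mu,F\rangle$ is $\mu^T\partial F$. The same therefore holds for $\partial_v$.

**Theorem 4** *Let $E=\mathbb R^n$ be Euclidean, and let the only constraint $g$ be locally Lipschitz and quasiconcave, with $g(\bar x)=0$ and $X-\bar x\subset\operatorname{cl}C_1$. For $\kappa\ge0$, the following are equivalent.*

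*(i) Every locally Lipschitz quasiconcave $f$ that is maximized on $X$ at $\bar x$ satisfies (GKT) with $\lambda\le\kappa L_f$, where $L_f$ is any Lipschitz constant of $f$ near $\bar x$.*

*(ii) Whenever $v\in\operatorname{cl}T_X$, $q\in N_X$ and $\langle q,v\rangle=0$, there are $a\in\partial_vg$ and $0\le\lambda\le\kappa\|q\|$ with $q+\lambda a\in N_Y$.*

**Proof.** Assume (i). For $v=0$, take the linear objective $q$. Otherwise let $\|v\|=1$ and consider

$$f_\varepsilon(x)=\langle q,x\rangle-\varepsilon(\|x\|-\langle v,x\rangle).$$

This function is concave and is maximized on $X$ at $0$. So there are $(a_0,a_1)\in\partial(f_\varepsilon,g)(0)$ and $0\le\lambda\le\kappa(\|q\|+2\varepsilon)$ with $a_0+\lambda a_1\in N_Y$.

By the definition of the generalized Jacobian, $(a_0,a_1)$ is a convex combination, with weights $\theta_j>0$, of pairs $(q+\varepsilon(v-\omega_j),b_j)$. Here $\|\omega_j\|=1$ and $b_j\in\partial_{\omega_j}g$. Since $v\in\operatorname{cl}C_1$, Lemma 1(ii) gives $\langle a_1,v\rangle\ge0$. Hence

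$$\varepsilon\sum_j\theta_j(1-\langle\omega_j,v\rangle)=\langle a_0,v\rangle\le0.$$

It follows that every $\omega_j$ equals $v$. Thus $a_0=q$ and $a_1\in\partial_vg$. Letting $\varepsilon\downarrow0$ and using compactness, we obtain (ii).

Assume (ii), and let $f$ be as in (i). If $0\in\partial f(0)$, take $\lambda=0$. Otherwise there is a vector $e$ with $f(te)\ge t$ for all small $t>0$. We claim that

$$\langle a_0,v\rangle\le0\qquad\text{for }v\in\operatorname{cl}T_X,\ a_0\in\partial_vf.\tag{10}$$

Let $v\ne0$, $x_k=t_kv+o(t_k)$ with $t_k\downarrow0$, and $\xi_k\in\partial f(x_k)$. Since $X$ is convex, $\operatorname{dist}(x_k,X)=o(t_k)$. So, for each $\varepsilon>0$, we have $f(x_k)<f(\varepsilon t_ke)$ for large $k$. Lemma 1(ii), applied at $x_k$, gives $\langle\xi_k,\varepsilon t_ke-x_k\rangle\ge0$. Divide by $t_k$, and let $k\to\infty$ and then $\varepsilon\downarrow0$. This proves (10).

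Write each $z\in\mathbb R^n$ as $z=v+q$, where $v$ and $q$ are its projections onto the mutually polar cones $\operatorname{cl}T_X$ and $N_X$. Then $\langle q,v\rangle=0$. Define

$$\Gamma(z)=\{a_0\mid(a_0,a_1)\in\partial_v(f,g)\text{ and }q+\lambda a_1\in N_Y\text{ for some }a_1\text{ and }0\le\lambda\le\kappa\|q\|\}.$$

By (ii), $\Gamma(z)$ is nonempty. It lies in the closed ball of radius $L_f$, and $\Gamma$ has a closed graph. The values are convex: the condition on $a_1$ involving $\lambda$ is void if $q\in N_Y$, and otherwise it reads $a_1\in N_Y-[1/(\kappa\|q\|),\infty)\,q$.

Kakutani's theorem gives a point $z=a_0\in\Gamma(z)$. By (10), $\|v\|^2=\langle a_0,v\rangle\le0$. Hence $a_0=q$, and $a_0+\lambda a_1\in N_Y$ with $\lambda\le\kappa L_f$. This is (GKT). ■

**Example 3.** In contrast to the smooth case, it is not enough to test linear objectives. On $E=Y=\mathbb R^2$, let $g=(y-x^2)^3$ for $y\le x^2$. For $t>0$, let $g=t$ on the convex graph

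$$y=u_t(x)=x^2+t+\int_0^{s}(x-\tau)^2d\tau,\qquad s=t^{1/4}.$$

On this graph,

$$\nabla g=\frac{(-u_t'(x),1)}{1+(x-s)^2/(4s^3)}.$$

So $g$ is locally Lipschitz and quasiconcave. Taking $x=s\downarrow0$ shows that $(0,1)\in\partial g(0)$. Hence every linear objective maximized at $0$ satisfies (GKT). But $\partial_vg=\{0\}$ for $v=(-1,0)$. By the proof of Theorem 4, the concave objective $f_\varepsilon$ with $q=(0,-1)$ has no multiplier at all.

## 4 Application to economics

Consider a consumer who maximizes a continuous quasiconcave utility $u$ subject to $\langle\pi,x\rangle\le b$ and $x\in Y$. Here $\pi\in E^*\setminus\{0\}$ is the price, $b>0$ is the income, and $Y\ni0$ is a convex cone, possibly with empty interior. Suppose that $u$ satisfies (1) and ascends at a feasible $\bar x$. By Theorems 1 and 2, $\bar x$ is optimal if and only if

$$a-\lambda\pi\in N_Y,\qquad\lambda(b-\langle\pi,\bar x\rangle)=0$$

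for some $a\in\partial^\diamond u\setminus\{0\}$ and $\lambda\ge0$.

The Rawlsian welfare function $W=\min\{u_1,\dots,u_N\}$, which motivates [17], needs more care. It may fail to ascend even though every $u_k$ does, because the utilities can rise at different scales. Theorem 1 still applies if the individuals are treated as separate constraints. We call $k$ *worst off* if $u_k(\bar x)=W(\bar x)$.

**Corollary 2** *Let $Y$ be convex, let $\bar x\in Y$, and let the $u_k$ be continuous and quasiconcave on $E$. Suppose that the utility of each worst-off individual has no local maximizer, satisfies (1), and ascends at $\bar x$. Then $\bar x$ maximizes $W$ on $Y$ if and only if there are a set $S$ of worst-off individuals, an element $(a_k)\in J((u_k)_{k\in S})$ and weights $\mu_k\ge0$ such that*

$$\sum_{k\in S}\mu_ka_k\in N_Y,\qquad\mu_ka_k\ne0\ \text{ for some }k\in S.$$

**Proof.** Suppose that the condition holds and that $W(x)>W(\bar x)$. By Lemma 1(ii), $\sum\mu_k\langle a_k,x-\bar x\rangle>0$. Hence $x\notin Y$.

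Conversely, let $\bar x$ be optimal, and normalize $W(\bar x)=0$. Choose a minimal set $S$ of worst-off individuals whose utilities are not all positive at any point of $Y$. It is nonempty, so we may fix $l\in S$. By minimality, some $x'\in Y$ has $u_k(x')>0$ for all $k\in S\setminus\{l\}$.

Let $y\in Y$ satisfy $u_k(y)\ge0$ for these $k$. Since $u_k$ has no local maximizer, $y$ lies in the closure of the open convex set $\{u_k>0\}$. Thus $u_k(y+t(x'-y))>0$ for $0<t\le1$. The choice of $S$ forces $u_l\le0$ at these points, and so $u_l(y)\le0$.

Therefore $\bar x$ maximizes $u_l$ on $Y$ subject to $u_k\ge0$, $k\in S\setminus\{l\}$. Theorems 2(i) and 1(i) give the condition, with $\mu_l=1$ and $a_l\ne0$. ■

## 5 Conclusion

Zero subgradients need not obstruct the Kuhn-Tucker theory of quasiconcave programs. Under (Q1) and (Q2), one positive upper Dini derivative of the objective makes (JKT) equivalent to global optimality, and (JKT) implies the Lagrangian rule of [17]. Condition (Q1) is exactly what sufficiency for all objectives requires. Condition (Q2) is the weakest possible among conditions on the data listed before Theorem 3. For one constraint in $\mathbb R^n$, Theorem 4 gives the exact condition for (GKT) with bounded multipliers. We have not obtained such a characterization for a given system of several constraints.
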